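# A Semicircle Law for the Batch Size of Constant-Step LMO Optimizers on Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a momentum *Linear Minimization Oracle* (LMO) method, such as normalized SGD, Signum or Muon, needs at batch size $b$ once its constant step size is tuned. Existing theory for subsampling minimizes an upper bound and predicts a U-shaped curve. We compute the curve itself. Consider, in fixed dimension, a strongly convex average of $n$ smooth functions. Suppose its Hessian is Lipschitz and the component gradients at the minimizer are bounded, with nondegenerate covariance. For every norm, reaching and keeping expected gradient norm $\varepsilon$ costs

$$(1+o(1))\,\frac{t_\star\Lambda_\alpha}{\varepsilon^2}\sqrt{\frac{b(n-b)}{n-1}}$$

samples, where $\alpha$ is the momentum parameter and the explicit constants $t_\star,\Lambda_\alpha$ do not depend on $b$. This holds as $\varepsilon\to0$ whenever the noise in the momentum buffer is polynomially larger than $\varepsilon$ and $\alpha/b$ is polynomially smaller. For $\varepsilon=n^{-a}$ with $1/2<a<1$, half the dataset is therefore a polynomially worse batch than a suitable small batch or the full one. Tuning the momentum does not remove the peak. Up to constants, the law extends to Polyak–Łojasiewicz objectives with a unique minimizer.

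## 1. Introduction

LMO methods average stochastic gradients in a momentum buffer and take a steepest-descent step of fixed length in a chosen norm. Their performance depends strongly on the batch size. Shulgin et al. (2026a) studied this dependence under sampling without replacement, using the ABC condition of Khaled & Richtárik (2023). Their sample-complexity bound is a maximum of affine functions of $b$. It is thus convex, and its minimizer defines a critical batch size.

**From Upper Bounds to the Actual Curve.** The regression experiments of Shulgin et al. (2026a) also show something that no convex curve can describe. At high accuracy, the tuned cost rises at intermediate batch sizes and falls again near the full batch. They call this a "climax" and relate it to the difficulty of the problem. Explaining it requires upper and lower bounds on the same instance, valid after tuning.

**Why a Peak Appears.** Subsampling multiplies the gradient variance by $\theta=\frac{n-b}{b(n-1)}$. Near the minimizer, an LMO method with step size $\gamma$ settles at squared gradient norm of order $\gamma\sqrt\theta$. Far from it, the method travels at speed $\gamma$, whatever the batch size. The cost is therefore proportional to $b\sqrt\theta$, which peaks at $b=n/2$. For SGD the corresponding factor is $b\theta$, which is monotone.

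We turn this picture into a theorem. Under Assumption 3.1, our contributions are the following.

- **An exact law for every norm.** In the regime (6), we find the largest admissible step size up to a factor $1+o(1)$. For strongly convex objectives we find the tuned sample complexity to the same precision (Theorem 5.1).

- **Robustness to momentum tuning.** For batch sizes polynomially above $1/\varepsilon$, with sampling noise polynomially above $\varepsilon$, the semicircle survives joint optimization of momentum and step size (Theorem 5.2).

- **The curve up to the full batch.** For $b\ge\varepsilon^{-1-\delta}$, we determine the tuned cost up to a factor $\varepsilon^{o(1)}$ (Corollary 6.1). A polynomially high peak appears when the target accuracy passes $n^{-1/2}$.

## 2. Related Work and Background

### 2.1. Batch Size in LMO-Based Optimization

Convergence guarantees are available for sign descent (Bernstein et al., 2018), normalized SGD with momentum (Cutkosky & Mehta, 2020), and general LMO methods (Pethick et al., 2025; Kovalev, 2025), including Muon (Jordan et al., 2024). Islamov et al. (2026) and Shulgin et al. (2026b) derive batch-size rules by optimizing such guarantees. Gower et al. (2019) and Khaled & Richtárik (2023) do this for SGD under subsampling.

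The closest work is Shulgin et al. (2026a). Their theorem is a worst-case nonconvex bound, so our results do not contradict it. We show that its shape differs from the true one on every problem in a broad class.

### 2.2. Beyond Worst-Case Bounds

**Local Dynamics.** Linearizing a nonlinear update after averaging over the noise is classical (Polyak & Tsypkin, 1979). So are Gaussian limits for constant step sizes (Kushner & Huang, 1981). For sign and adaptive methods, diffusion approximations give square-root scaling of the step size (Malladi et al., 2022) and a loss floor linear in the noise amplitude (Compagnoni et al., 2025). Xiao et al. (2024) and Wang et al. (2026) study signSGD on regression models. Paquette et al. (2026) and Xie (2026) study the noise floor of Muon, including the effect of momentum. Our local picture agrees with this literature, and we do not claim it as new.

**Subsampling Noise.** Safaryan & Richtárik (2021) apply the Berry–Esseen inequality to mini-batch signs. Lee et al. (2022) analyze heavy-ball momentum on least squares with $b$ proportional to $n$. We treat the actual discrete sampling noise and an arbitrary norm, and follow the method from initialization to equilibrium. To our knowledge, neither the exact tuned complexity nor its peak was known for this family.

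## 3. Preliminaries and Assumptions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and write $|\cdot|$ for the Euclidean norm. Fix constants $0<\mu\le1\le L$.

**Assumption 3.1.**

1. Each $\nabla f_i$ is $L$-Lipschitz, and $\nabla^2f$ is $L$-Lipschitz.
2. The function $f$ has a unique minimizer $x^\star$ and satisfies the Polyak–Łojasiewicz (PL) inequality $|\nabla f(x)|^2\ge2\mu(f(x)-f(x^\star))$.
3. We have $|\nabla f_i(x^\star)|\le L$ and $\Sigma:=\frac1n\sum_i\nabla f_i(x^\star)\nabla f_i(x^\star)^\top\succeq\mu I$.
4. The initialization is deterministic, with $\mu\le|x^0-x^\star|\le L$ and $|m^0|\le L$.

The components need not be convex. The PL inequality implies quadratic growth (Karimi et al., 2016), so $H:=\nabla^2f(x^\star)$ is uniformly positive definite.

**$\tau$-Nice Mini-Batching.** The batches $S_k$ are independent uniform subsets of $\{1,\dots,n\}$ of size $b$. We set

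$$g^k=\frac1b\sum_{i\in S_k}\nabla f_i(x^k),\qquad\theta=\frac{n-b}{b(n-1)}.\tag{1}$$

**Asymptotic Notation.** Constants $c,C>0$, those hidden in $\asymp$, and all $o(1)$ terms depend only on $d$, the norm, $\mu$, $L$ and a slack exponent $\delta\in(0,1/2)$. Limits are taken as $\varepsilon\to0$. They are uniform over $n$, $b$, $\alpha$ and all problems satisfying Assumption 3.1.

## 4. Algorithm Family

Let $u(v)$ be any Borel choice of a unit vector with $\langle v,u(v)\rangle=\|v\|_\star$. For $\alpha\in(0,1]$, $\beta=1-\alpha$ and $\gamma>0$, the method is

$$m^{k+1}=\beta m^k+\alpha g^k,\qquad x^{k+1}=x^k-\gamma\,u(m^{k+1}).\tag{2}$$

The Euclidean, $\ell_\infty$ and spectral norms give normalized SGD with momentum, Signum, and Muon with exact orthogonalization.

**Tuned Sample Complexity.** Define

$$K_\varepsilon(b,\alpha,\gamma)=\min\{K:\ \mathbb E\|\nabla f(x^k)\|_\star\le\varepsilon\ \text{ for all }k\ge K\},$$

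$$T_\varepsilon(b,\alpha)=\inf_{\gamma>0}\,bK_\varepsilon(b,\alpha,\gamma),\qquad T_\varepsilon(b)=\inf_{\alpha\in(0,1]}T_\varepsilon(b,\alpha).$$

A step size is *admissible* if $K_\varepsilon<\infty$.

**The Travel Time.** If $f$ is $\mu$-strongly convex, the flow

$$\dot{\bar x}\in-\partial\|\cdot\|_\star(\nabla f(\bar x)),\qquad\bar x(0)=x^0,\tag{3}$$

has a unique solution. It reaches $x^\star$ at a finite time $t_\star\asymp1$ (Appendix A.4).

**The Noise Constant.** Let $(Z_t)_{t\in\mathbb Z}$ be centered Gaussian with $\mathbb EZ_sZ_t^\top=\beta^{|s-t|}\Sigma$. Put

$$P=\mathbb E[u(Z_0)Z_0^\top]\,\Sigma^{-1},\qquad Q=\sum_{t\in\mathbb Z}\mathbb E[u(Z_0)u(Z_t)^\top].\tag{4}$$

Let $\Gamma$ solve $PH\Gamma+\Gamma HP=Q$, let $W\sim\mathcal N(0,\Gamma)$, and define

$$\Lambda_\alpha=\sqrt{\frac{\alpha}{2-\alpha}}\,\big(\mathbb E\|HW\|_\star\big)^2.\tag{5}$$

Lemma A.3 shows that $\Lambda_\alpha\asymp\alpha^{-1/2}$. Neither $t_\star$ nor $\Lambda_\alpha$ depends on $b$.

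## 5. Main Result

**Theorem 5.1 (Semicircle law).** *Let Assumption 3.1 hold, and suppose*

$$\frac\alpha b\le\varepsilon^{1+\delta},\qquad\alpha\theta\ge\varepsilon^{2-\delta}.\tag{6}$$

*Then the supremum of the admissible step sizes is $(1+o(1))\gamma^\star$, where*

$$\gamma^\star=\frac{\varepsilon^2}{\Lambda_\alpha}\sqrt{\frac{b(n-1)}{n-b}},$$

*and $T_\varepsilon(b,\alpha)\asymp b/\gamma^\star$. If $f$ is also $\mu$-strongly convex, then*

$$\boxed{T_\varepsilon(b,\alpha)=(1+o(1))\,\frac{t_\star\Lambda_\alpha}{\varepsilon^2}\sqrt{\frac{b(n-b)}{n-1}}.}\tag{7}$$

The statement has three features.

- **The regime.** The first condition in (6) says that one sample moves the buffer by less than $\varepsilon$. The second says that the total noise in the buffer exceeds $\varepsilon$, so the buffer is a poor estimate of the gradient at the target accuracy. Batch size one is covered when $\varepsilon^{2-\delta}\le\alpha\le\varepsilon^{1+\delta}$.

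- **A universal shape.** Fix $\alpha$ and $\zeta\in(0,1)$, and let $\varepsilon=n^{-a}$ with $1/2<a<1$. In the strongly convex case, for every norm,
$$\frac{T_\varepsilon(\lfloor\zeta n\rfloor,\alpha)}{T_\varepsilon(\lfloor n/2\rfloor,\alpha)}\longrightarrow2\sqrt{\zeta(1-\zeta)}.$$

- **Diagonal level sets.** For $b\le n/2$ within (6), the cost is of order $\varepsilon^{-2}\sqrt{b/\alpha}$. Up to constants, it depends on batch size and momentum only through their ratio.

### 5.1. Proof Sketch

The full proof is in Appendix A. Let $\sigma^2=\alpha\theta/(2-\alpha)$ be the variance scale of the buffer.

**Step 1: Large Steps Are Inadmissible.** A buffer dominated by noise keeps its direction for about $1/\alpha$ iterations. Staying near $x^\star$ therefore forces $\gamma\le C\alpha\varepsilon$.

**Step 2: Couple the Buffer with a Gaussian.** Repeated halving writes a sample without replacement as a sum of conditionally independent signs. This gives a coupling with error $\alpha/b$, up to a logarithm.

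**Step 3: Travel and Settle.** Monotonicity of the LMO keeps the iterates close to the flow (3). They then settle in $o(1/\gamma)$ further steps.

**Step 4: Linearize a Discontinuous Update.** The map $u$ may jump, but its average oscillation is controlled by second differences of the dual norm. Near $x^\star$ the iterates thus follow a linear recursion, whose equilibrium covariance is $\gamma\sigma\Gamma$ to leading order.

### 5.2. Optimal Parameters Under $\tau$-Nice Sampling

**Theorem 5.2 (Tuned momentum).** *Let Assumption 3.1 hold, $b\ge\varepsilon^{-1-\delta}$ and $\theta\ge\varepsilon^{2-\delta}$. Then $T_\varepsilon(b)\asymp\varepsilon^{-2}\sqrt{b(n-b)/(n-1)}$. If $f$ is also $\mu$-strongly convex, then*

$$T_\varepsilon(b)=(1+o(1))\,\frac{t_\star\inf_\alpha\Lambda_\alpha}{\varepsilon^2}\sqrt{\frac{b(n-b)}{n-1}}.$$

In the strongly convex case, one choice of momentum is thus asymptotically optimal for all of these batch sizes.

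## 6. Complexity Analysis

### 6.1. From Small Batches to the Full Batch

**Corollary 6.1 (Batch-size curve).** *Under Assumption 3.1, uniformly over $\varepsilon^{-1-\delta}\le b\le n$,*

$$T_\varepsilon(b)=\varepsilon^{o(1)}\left(\frac b\varepsilon+\frac1{\varepsilon^2}\sqrt{\frac{b(n-b)}{n-1}}\right).\tag{8}$$

*Remark 6.2 (Regimes).* The bracket in (8) is concave in $b$. Let $\varepsilon=n^{-a}$ with $0<a<1/(1+\delta)$. Up to factors $n^{o(1)}$, and within the stated range of $b$, the following hold.

- **No peak ($a\le1/2$).** The cost increases with $b$.
- **A peak ($a>1/2$).** The half batch costs $n^{a-1/2}$ times more than the full batch. It costs $n^{(1-a(1+\delta))/2}$ times more than the smallest batch in the range.
- **A jump.** The best batch size moves from the left end of the range to the full batch at $a=2/(3+\delta)$.

This agrees qualitatively with the experiments of Shulgin et al. (2026a). There, the climax appears on harder instances, and the full batch wins on the harder linear regression instance.

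### 6.2. Explicit Constants

Take $f(x)=\frac12|x-x^\star|^2+\text{const}$, $\Sigma=s_0^2I$ and $\alpha=1$. Let $G$ be a standard Gaussian vector. For the three norms of Section 4, $t_\star=\|x^0-x^\star\|$. By symmetry, $P=\frac{\mathbb E\|G\|_\star}{s_0d}I$ and $Q=\frac\varkappa dI$ with $\varkappa=\mathbb E|u(G)|^2$. Hence

$$\Lambda_1=\tfrac12\,s_0\,\varkappa\,\mathbb E\|G\|_\star.$$

Here $\varkappa=1$ for normalized SGD, $\varkappa=d$ for signSGD, and $\varkappa=\min\{p,q\}$ for Muon on $p\times q$ matrices.

## 7. Conclusion

On strongly convex finite sums in the regime (6), the tuned cost of every constant-step LMO method traces a semicircle in the batch size. The norm and the momentum only set its height.

Our results concern fixed dimension, constant step sizes, non-interpolating problems, and sustained accuracy rather than first hitting times. We make no claim when $\alpha/b>\varepsilon^{1+\delta}$, where the skewness of the noise can bias the update.

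## References

- Aubin, J.-P. and Cellina, A. *Differential Inclusions*. Springer, 1984.
- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Compagnoni, E. M., et al. Adaptive methods through the lens of SDEs. ICLR, 2025.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. ICML, 2020.
- Gower, R. M., et al. SGD: General analysis and improved rates. ICML, 2019.
- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Islamov, R., et al. On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191, 2026.
- Jordan, K., et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
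- Khaled, A. and Richtárik, P. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- Komlós, J., Major, P., and Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 1975.
- Kovalev, D. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. 2025.
- Kushner, H. J. and Huang, H. Asymptotic properties of stochastic approximations with constant coefficients. *SIAM J. Control Optim.*, 1981.
- Lee, K., Cheng, A., Paquette, E., and Paquette, C. Trajectory of mini-batch momentum. NeurIPS, 2022.
- Malladi, S., Lyu, K., Panigrahi, A., and Arora, S. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.
- Paquette, E., et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
- Pethick, T., et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.
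- Polyak, B. T. and Tsypkin, Ya. Z. Adaptive estimation algorithms: Convergence, optimality, stability. *Autom. Remote Control*, 1979.
- Ross, N. Fundamentals of Stein's method. *Probab. Surveys*, 2011.
- Safaryan, M. and Richtárik, P. Stochastic sign descent methods: New algorithms and better theory. ICML, 2021.
- Shulgin, E., Awad, M., Richtárik, P., and Gorbunov, E. General analysis of LMO-based optimizers: Beyond bounded variance. ICML, 2026a.
- Shulgin, E., et al. Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958, 2026b.
- Wang, Z., et al. When and how SignSGD outperforms SGD. arXiv:2611.16560, 2026.
- Xiao, K. L., Marshall, N., Agarwala, A., and Paquette, E. Exact risk curves of signSGD in high-dimensions. arXiv:2411.12135, 2024.
- Xie, X. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
- Zaitsev, A. Yu. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Relat. Fields*, 1987.

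## A. Analysis

Throughout, $\varepsilon$ is sufficiently small, $\ell=\log(1/\varepsilon)$ and $h=\|\cdot\|_\star$. Translate so that $x^\star=0$ and $f(0)=0$. Then

$$h(\nabla f(x))\asymp\sqrt{f(x)}\asymp|x|,$$

and $\sqrt f$ is $C$-Lipschitz. Each step has length at most $C\gamma$. Since $u(m)\in\partial h(m)$,

$$\langle v,u(m)\rangle\ge h(m)-h(m-v).\tag{9}$$

Let $\mathcal F_k$ be generated by $S_0,\dots,S_{k-1}$, and put $\xi^k=\frac1b\sum_{i\in S_k}\nabla f_i(0)$. We write $\|\cdot\|_p$ for $L^p$ norms. Constants $C_p$ may also depend on $p$.

### A.1. Subsampling Noise

**Lemma A.1.** *Suppose $\sum_ia_i=0$ and $|a_i|\le B$. Then $\frac1b\sum_{i\in S_k}a_i$ is centered, has covariance $\frac\theta n\sum_ia_ia_i^\top$, and has $L^p$ norm at most $C_pB\sqrt\theta$.*

*Proof.* The covariance is the usual finite-population formula. Passing to the complement if needed, the sum has $N=\min\{b,n-b\}$ terms up to sign. Its moments are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4), so its $L^p$ norm is at most $C_pB\sqrt N$. Finally, $N\le2b^2\theta$. ∎

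We use the following theorem of Zaitsev (1987), in the coupling form given by Strassen's theorem. Let $Y$ be a sum of independent centered vectors in $\mathbb R^d$, each bounded by $B$. For each $z\ge1$ there is a coupling with a centered Gaussian $Y'$ of the same covariance such that $\mathbb P(|Y-Y'|>CBz)\le Ce^{-z}$.

**Lemma A.2 (Gaussian coupling).** *Take finitely many weights $0\le\pi_j\le\alpha$, and let $z\ge1$. Then $\sum_j\pi_j\xi^j$ can be coupled with a centered Gaussian of the same covariance so that they differ by at most $Cz\alpha/b$, except with probability $Ce^{-z}$.*

*Proof.* We use a dyadic scheme in the spirit of Komlós et al. (1975). Put $a_i=\nabla f_i(0)$ and $\Pi^2=\sum_j\pi_j^2$, and assume $\Pi>0$. Let $V_q=\sum_j\pi_j\sum_{i\in S_j}a_i$, where the $S_j$ are now independent uniform $q$-subsets. Then $V_0=0$, and $V_{n-q}$ has the law of $-V_q$. So we may assume $1\le q\le n/2$.

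Generate each $S_j$ by drawing $q$ disjoint pairs $(i,i')$ and keeping a random member of each. This gives

$$V_q=\tfrac12V_{2q}+\tfrac12\sum_j\sum_{(i,i')}\pm\,\pi_j(a_i-a_{i'}),\tag{10}$$

with independent fair signs. Given the pairs, the last term is a sum of independent vectors bounded by $L\alpha$. Its conditional covariance $\widehat B$ has mean

$$\overline B=\frac{qn}{2(n-1)}\Pi^2\Sigma\succeq cq\Pi^2I.$$

Reveal the $2q$ indices of each draw one at a time. A transposition changes at most two pairs, so the Doob martingale of $\widehat B$ has increments at most $C\pi_j^2$ during draw $j$. By Azuma's inequality, $|\widehat B-\overline B|\le C\alpha\Pi\sqrt{qz}$ except with probability $Ce^{-z}$. On this event,

$$|\widehat B^{1/2}-\overline B^{1/2}|\le\frac{|\widehat B-\overline B|}{\lambda_{\min}(\overline B)^{1/2}}\le C\alpha\sqrt z.$$

Apply Zaitsev's theorem conditionally on the pairs. It yields a standard Gaussian $G$, independent of the pairs, such that the last term of (10) is within $C\alpha z$ of $\widehat B^{1/2}G$. Since $|G|\le C\sqrt z$ except with probability $Ce^{-z}$, that term is within $C\alpha z$ of $\overline B^{1/2}G$, except with probability $Ce^{-z}$.

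Now repeat the construction for $V_{2q}$, using $z+i$ at depth $i$. Glue successive couplings conditionally independently, so that the Gaussians are independent. Their covariances add up correctly because the two terms of (10) are uncorrelated. The errors sum to at most $\sum_i2^{-i}C\alpha(z+i)\le C\alpha z$, and the failure probabilities sum to at most $Ce^{-z}$. At a sufficiently large finite depth, the remaining term and its Gaussian counterpart are negligible. Take $q=b$ and divide by $b$. ∎

### A.2. Gaussian Smoothing of the LMO

Let $Z\sim\mathcal N(0,\Sigma)$ and $\phi(v)=\mathbb Eh(v+Z)$.

**Lemma A.3.** *We have $P=\nabla^2\phi(0)\asymp I$, $\alpha Q\asymp I$ and $\alpha\Gamma\asymp I$. Moreover,*

$$\phi(v)-\phi(0)\ge c\min\{|v|^2,|v|\},\qquad|\nabla\phi(v)-Pv|\le C|v|^2.\tag{11}$$

*For deterministic $v$ and $\sigma,t>0$, and any random vector $Y$ defined jointly with $Z$,*

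$$\mathbb E|u(Y)-u(v+\sigma Z)|\le Ct/\sigma+C\,\mathbb P(|Y-v-\sigma Z|>t).\tag{12}$$

*Proof.* The function $\phi$ is even and convex, and $\nabla\phi(v)=\mathbb Eu(v+Z)$. Differentiating the Gaussian density shows that its second and third derivatives are bounded and that $\nabla^2\phi(0)=P$.

For a unit vector $e$, the number $e^\top Pe$ is the integral of the Gaussian density against the nonnegative measure $\partial_e^2h$. This measure is nonzero, because a norm is not affine along a line. Compactness in $(e,\Sigma)$ gives $P\succeq cI$. Taylor's theorem and convexity give (11).

The Hermite expansion gives $\mathbb E[u(Z_0)u(Z_t)^\top]=\sum_{q\ge1}\beta^{q|t|}B_q$, where $B_q\succeq0$, $\sum_qB_q\preceq CI$ and $B_1=P\Sigma P$. This matrix is therefore of order $\beta^{|t|}I$, and $\alpha Q\asymp I$. The matrix $PH$ is similar to $H^{1/2}PH^{1/2}\asymp I$. Hence $\Gamma=\int_0^\infty e^{-tPH}Qe^{-tHP}dt\asymp I/\alpha$.

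For (12), let $R=2\sqrt d\,t$ and

$$D(z)=\sum_{i=1}^d\big[h(z+Re_i)+h(z-Re_i)-2h(z)\big].$$

The convex function $h-h(z)-\langle u(z),\cdot-z\rangle$ is nonnegative. It is at most $D(z)$ at the points $z\pm Re_i$, whose convex hull contains the ball of radius $2t$ around $z$. Its subgradients on the ball of radius $t$ thus have length at most $D(z)/t$. That is, $|u(z')-u(z)|\le D(z)/t$ whenever $|z'-z|\le t$. Since $\nabla^2\phi$ is bounded, $\mathbb ED(v+\sigma Z)\le Ct^2/\sigma$. Boundedness of $u$ handles the remaining event. ∎

### A.3. Two Stability Estimates

**Lemma A.4 (Large steps are inadmissible).** *If $\theta\ge\varepsilon^{2-\delta}$ and $\gamma$ is admissible, then $\gamma\le C_0\,\varepsilon\max\{\alpha,\varepsilon^2/\theta\}$.*

*Proof.* Let $K=K_\varepsilon$. For $k\ge K$ we have $\mathbb E|x^k|\le C\varepsilon$, and so $\mathbb E|g^k-\xi^k|\le C\varepsilon$. Therefore

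$$m^{k+i}=\beta^im^k+N_{k,i}+\Delta,\qquad\mathbb E|\Delta|\le C\alpha i\varepsilon,\tag{13}$$

where $N_{k,i}=\alpha\sum_{l<i}\beta^l\xi^{k+i-1-l}$ is centered and independent of $m^k$. Lemma A.1 gives $\|N_{k,i}\|_4\le C\alpha\sqrt{\theta i}$.

Set $j=\lceil\min\{1/\alpha,c_1\theta/\varepsilon^2\}\rceil$ and $\varsigma=\alpha\sqrt{\theta j}$, with $c_1$ small. Since $\alpha j\le2$, we have $\|N_{K,j}\|_2\ge c\varsigma$. Apply the Paley–Zygmund inequality conditionally on $m^K$. It gives constants $c_2,p_0>0$, independent of $c_1$, with

$$\mathbb P\big(h(\beta^jm^K+N_{K,j})\ge2c_2\varsigma\big)\ge2p_0.$$

The corresponding remainder in (13) has mean size at most $C\sqrt{c_1}\,\varsigma$. For small $c_1$, the vector $m=m^{K+j}$ thus satisfies $h(m)\ge c_2\varsigma$ on an event $\mathcal E$ of probability at least $p_0$.

Let $J=\lfloor c_3j\rfloor$, with $c_3$ small. For $0\le i\le J$, (13) gives $m^{K+j+i}=\beta^im+\Delta_i$, where $\beta^i\ge1/2$ and $\mathbb Eh(\Delta_i)\le C\sqrt{c_3}\,\varsigma$. By (9), on $\mathcal E$,

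$$\frac{\langle m,u(m^{K+j+i})\rangle}{h(m)}\ge1-\frac{4h(\Delta_i)}{c_2\varsigma}.$$

Sum over $i$ and take expectations on $\mathcal E$:

$$C\varepsilon\ge\mathbb E\|x^{K+j-1}-x^{K+j+J}\|\ge\gamma(J+1)(p_0-C\sqrt{c_3})\ge c\gamma j.\qquad∎$$

For an integer $w\ge1$ and $k\ge w-1$, write $y^k=x^{k+1-w}$ and $\mathcal G_k=\mathcal F_{k+1-w}$. The next lemma is an exponential drift argument of the kind introduced by Hajek (1982).

**Lemma A.5 (Settling).** *Suppose that, for all $k\ge w-1$,*

$$\mathbb E\big[\langle\nabla f(y^k),u(m^{k+1})\rangle\mid\mathcal G_k\big]\ge c'\min\{|y^k|^2/s,\,|y^k|\}-C'\omega.\tag{14}$$

*There are $c_*,C>0$, depending also on $c',C'$, with the following property. If $\gamma w\le\omega\le c_*s$, then*

$$\mathbb E[|x^k|^2\mid\mathcal F_{k_1}]\le Cs\omega\quad\text{whenever}\quad\gamma(k-k_1)\ge C\big(|x^{k_1}|+s\log(s/\omega)\big).$$

*Proof.* Let $\rho(x)=\sqrt{f(x)}/s$ and $U=\cosh\rho-1$. Direct differentiation gives

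$$\nabla U=\frac{\sinh\rho}{2\rho s^2}\nabla f,\qquad|\nabla^2U|\le\frac{C\cosh\rho}{s^2}.$$

Both $x^k$ and $x^{k+1}$ lie within $C\omega$ of $y^k$. So, with $\rho=\rho(y^k)$,

$$U(x^{k+1})-U(x^k)\le-\frac{\gamma\sinh\rho}{2\rho s^2}\langle\nabla f(y^k),u(m^{k+1})\rangle+\frac{C\gamma\omega\cosh\rho}{s^2}.$$

Use (14) and the inequality $\min\{\rho,1\}\sinh\rho\ge\cosh\rho-1$. For small $c_*$,

$$\mathbb E[U(x^{k+1})-U(x^k)\mid\mathcal G_k]\le-\frac{c\gamma}sU(y^k)+\frac{C\gamma\omega}{s^2}.$$

Lipschitz continuity of $\rho$ gives $U(y^k)\ge\frac12U(x^k)-C\omega/s$. Thus $U_k:=\mathbb E[U(x^k)\mid\mathcal F_{k_1}]$ satisfies

$$U_{k+1}\le(1-c\gamma/s)U_k+C\gamma\omega/s^2\qquad(k\ge k_1+w-1).$$

The starting value is at most $\exp(C(|x^{k_1}|+\omega)/s)$. After the stated time, $U_k\le C\omega/s$. Finally, $U(x)\ge c|x|^2/s^2$. ∎

### A.4. Detailed Proof of Theorem 5.1

Put $\sigma^2=\alpha\theta/(2-\alpha)$ and $w=\lceil10\ell/\alpha\rceil$. By (6) and $\theta\le1/b$,

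$$c\,\varepsilon^{1-\delta/2}\le\sigma\le\varepsilon^{1/2},\qquad\beta^w\le\varepsilon^{10},\qquad\gamma^\star\asymp\alpha\varepsilon^2/\sigma.$$

By Lemma A.4, it suffices to consider $\gamma\le C_0\alpha\varepsilon$. In particular, $\gamma w\le C\varepsilon\ell$.

**Step 1: Decompose the Buffer.** For $k\ge w-1$, write

$$m^{k+1}=v^k+\Xi^k+e^k,\qquad v^k=\nabla f(y^k),\qquad\Xi^k=\alpha\sum_{j<w}\beta^j\xi^{k-j}.$$

The vector $\Xi^k$ is independent of $\mathcal G_k$, and $\|\Xi^k\|_p\le C_p\sigma$. With $\zeta^i=g^i-\nabla f(x^i)-\xi^i$, the remainder is

$$e^k=\beta^w(m^{k+1-w}-v^k)+\alpha\sum_{j<w}\beta^j(\nabla f(x^{k-j})-v^k)+\alpha\sum_{j<w}\beta^j\zeta^{k-j}.$$

Since $|g^i|\le L(1+|x^i|)$ and steps are bounded, $|m^{k+1-w}|\le C(1+|y^k|)$. The second term is at most $C\gamma w$. By Lemma A.1, the $\zeta^i$ are martingale differences with conditional $L^p$ norm at most $C_p\sqrt\theta\,|x^i|$. Burkholder's inequality now gives

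$$\mathbb E[|e^k|^p\mid\mathcal G_k]^{1/p}\le C_p(\varepsilon^{10}+\gamma w+\sigma|y^k|).\tag{15}$$

**Step 2: Follow the Flow.** In this step, $f$ is $\mu$-strongly convex. The right side of (3) is bounded and upper semicontinuous, with nonempty compact convex values. A global solution therefore exists (Aubin & Cellina, 1984, Chapter 2). It satisfies $\frac d{dt}f(\bar x)=-h(\nabla f(\bar x))$. So $\sqrt{f(\bar x)}$ decreases at a rate of order one until it vanishes. Hence $t_\star\asymp1$ and $|\bar x(t)|\asymp(t_\star-t)_+$.

Let $x(t)$ interpolate the iterates linearly, with $x(\gamma k)=x^k$. On the $k$-th interval put $\Delta(t)=m^{k+1}-\nabla f(x(t))$. Consider

$$D=\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle\ge\mu|x-\bar x|^2.$$

Lipschitz continuity of the Hessian and monotonicity of $\partial h$ give, almost everywhere,

$$\dot D\le2\langle\nabla f(x)-\nabla f(\bar x),\dot x-\dot{\bar x}\rangle+C|x-\bar x|^2\le C|\Delta|+CD.$$

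The same calculation with $\Delta=0$ proves uniqueness for (3).

On bounded time intervals the iterates are bounded. There, $|\Delta|\le C$ for $t\le\gamma w$, and Step 1 gives $\|\Delta(t)\|_p\le C_p\varepsilon^{1/2}$ afterwards. By Grönwall's inequality,

$$\big\||x^k-\bar x(\gamma k)|^2\big\|_p\le C_p\varepsilon^{1/2}\qquad(\gamma k\le t_\star+1).\tag{16}$$

**Step 3: Settle Near the Minimizer.** In Steps 3–5, assume also that $\gamma\ge\gamma^\star/2$. Define

$$r=\sqrt{\gamma\sigma/\alpha},\qquad\omega=r\varepsilon^{\delta/5}.$$

Then $r\ge c\varepsilon$ and $r/\sigma\le C\varepsilon^{\delta/4}$. Also $\gamma w\le C\ell r^2/\sigma$. Consequently,

$$\gamma w+\ell\alpha/b+\sigma^3+\varepsilon^2=o(\omega),\qquad\omega/\sigma\le C\varepsilon^{\delta/4}.\tag{17}$$

The covariance of $\Xi^k$ is $\sigma^2(1-\beta^{2w})\Sigma$. Lemma A.2 with $z=10\ell$ gives $Z\sim\mathcal N(0,\Sigma)$, with $(\Xi^k,Z)$ independent of $\mathcal G_k$, such that

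$$\mathbb P(|\Xi^k-\sigma Z|>\omega)\le C\varepsilon^{10}.\tag{18}$$

By Cauchy–Schwarz, $\mathbb E|\Xi^k-\sigma Z|\le C\omega$.

By (9), $\langle v^k,u(m^{k+1})\rangle\ge h(v^k+\Xi^k)-h(\Xi^k)-2h(e^k)$. The conditional expectation of the right side is at least

$$\sigma\big(\phi(v^k/\sigma)-\phi(0)\big)-C\omega-C\sigma|y^k|.$$

Apply (11). The term $C\sigma|y^k|$ is absorbed by half of the resulting lower bound, at an additive cost $C\sigma^3$. Thus (14) holds with $s=\sigma$. Lemma A.5 gives

$$\mathbb E|x^k|^2\le C\sigma\omega\qquad\text{for all }k\text{ with }\gamma k\ge t_0.\tag{19}$$

Taking $k_1=0$ shows that a constant $t_0=C_1$ works.

In the strongly convex case, $t_0=t_\star+C\varepsilon^{1/8}$ also works. To see this, take $k_1=\lceil t_\star/\gamma\rceil$. By (16) with $p=16$, we have $|x^{k_1}|\le\varepsilon^{1/8}$ except with probability $C\varepsilon^4$. Apply Lemma A.5 on this event. For $\gamma k\le C_1$ we have $|x^k|\le C$, so the exceptional event contributes at most $C\varepsilon^4\le\sigma\omega$. Larger $k$ are already covered.

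**Step 4: Linearize.** Put $\eta=\gamma/\sigma$ and $A=I-\eta PH$, so that $|A^j|\le Ce^{-c\eta j}$. Let $F(v)=\mathbb Eu(v+\Xi^k)$ for deterministic $v$. Then

$$x^{k+1}=Ax^k-\gamma(\nu^k+M^k+R^k),$$

where

$$\begin{aligned}
\nu^k&=u(\Xi^k)-F(0),\\
M^k&=u(v^k+\Xi^k)-u(\Xi^k)-F(v^k)+F(0),\\
R^k&=\big[u(m^{k+1})-u(v^k+\Xi^k)\big]+\big[F(v^k)-\nabla\phi(v^k/\sigma)\big]+\big[\nabla\phi(v^k/\sigma)-PHx^k/\sigma\big].
\end{aligned}$$

We bound $R^k$ and $M^k$ at indices for which (19) applies to $y^k$.

*(i) The remainder.* For the first bracket, compare both terms with $u(v^k+\sigma Z)$. Use (12) conditionally on $\mathcal G_k$, with $t=\varepsilon^{-\delta/10}(\omega+\sigma|y^k|)$. By (18), and (15) with $p=100/\delta$, the exceptional probabilities are at most $C\varepsilon^{10}$. Also, $\sigma\mathbb E|y^k|\le C\sqrt{\sigma^3\omega}\le C\omega$. The first bracket thus has mean size at most $C\varepsilon^{-\delta/10}\omega/\sigma$.

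The second bracket is at most $C\omega/\sigma$, by (12) and (18). The third is at most $C|y^k|^2/\sigma^2+C\omega/\sigma$, by (11) and the Lipschitz Hessian. Using (19),

$$\sigma\,\mathbb E|R^k|\le Cr\varepsilon^{\delta/10}.\tag{20}$$

*(ii) The centered error.* We have $\mathbb E[M^k\mid\mathcal G_k]=0$, so $M^i$ and $M^k$ are orthogonal when $|i-k|\ge w$. Compare $u(v^k+\Xi^k)$ and $u(\Xi^k)$ with $u(\sigma Z)$, using (12) with $t=|v^k|+\omega$. Since $u$ is bounded,

$$\mathbb E|M^k|^2\le C(\mathbb E|v^k|+\omega)/\sigma\le C\varepsilon^{\delta/8}.\tag{21}$$

Now fix $k$ with $\gamma k\ge t_0+\varepsilon^{1/8}$. Unroll the recursion for $J=\lceil C\ell/\eta\rceil$ steps, so that $|A^J|\le\varepsilon^{10}$. Since $\gamma(J+w)=o(\varepsilon^{1/8})$, (19) applies throughout.

By (20), the $R$ terms contribute $o(r)$ in $L^1$. Split the $M$ terms into $w$ residue classes. By (21), their second moment is at most

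$$Cw\gamma^2\eta^{-1}\varepsilon^{\delta/8}\le Cr^2\ell\varepsilon^{\delta/8}=o(r^2).$$

Therefore

$$\mathbb E|x^k+Y|=o(r),\qquad Y=\gamma\sum_{j<J}A^j\nu^{k-1-j}.\tag{22}$$

**Step 5: Identify the Equilibrium.** The sequence $\nu^k$ is stationary, centered, bounded and $w$-dependent. For $0<t<w$,

$$\Xi^{k+t}=\beta^t\Xi^k+\alpha\sum_{j<t}\beta^j\xi^{k+t-j}+O(\varepsilon^{10}),$$

and the sum is independent of $\Xi^k$. Apply Lemma A.2 to these two parts separately. This couples $(\Xi^k,\Xi^{k+t})$ with $\sigma(Z_0,Z_t)$ to within $C\omega$, except with probability $C\varepsilon^{10}$. By (12),

$$\mathbb E[\nu^k(\nu^{k+t})^\top]=\mathbb E[u(Z_0)u(Z_t)^\top]+O(\omega/\sigma)\qquad(|t|<w).$$

Insert this into the double sum for $\operatorname{Cov}(Y)$, and replace $A^j$ by $A^i$ in the terms with $|i-j|<w$. Since $\eta w\le\omega/\sigma$, these changes and the boundary terms cost at most

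$$C\gamma^2w\eta^{-1}\omega/\sigma\le Cr^2\ell\,\omega/\sigma=o(r^2).$$

The terms of $Q$ with $|t|\ge w$ sum to $O(\varepsilon^{10}/\alpha)$. Hence

$$\operatorname{Cov}(Y)=\gamma^2\sum_{i\ge0}A^iQ(A^i)^\top+o(r^2)=\gamma\sigma\Gamma+o(r^2),\qquad\gamma\sigma\Gamma\asymp r^2I.$$

We use the following bound (Ross, 2011, Section 3.2). Suppose centered variables $X_j$ have a dependency graph of degree less than $D$, and their sum has variance one. Then its Wasserstein distance to $\mathcal N(0,1)$ is at most

$$CD^2\sum_j\mathbb E|X_j|^3+CD^{3/2}\Big(\sum_j\mathbb EX_j^4\Big)^{1/2}.$$

For any normalized projection of $Y$, we have $D\le2w$ and $|X_j|\le C\gamma e^{-c\eta j}/r$. The bound is then at most $C\ell^2r/\sigma=o(1)$.

Along any sequence with $\varepsilon\to0$, pass to a subsequence on which $H$ and $\alpha\Gamma$ converge. By the Cramér–Wold theorem, $Y/r$ converges in law to the centered Gaussian with covariance $\lim\alpha\Gamma$. Its second moments are bounded, so expectations of norms converge too. Thus $\mathbb Eh(HY)=\sqrt{\gamma\sigma}\,\mathbb Eh(HW)+o(r)$, uniformly.

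Combine this with (22), (19) and $|\nabla f(x)-Hx|\le C|x|^2$. Uniformly over $\gamma k\ge t_0+\varepsilon^{1/8}$,

$$\mathbb E\|\nabla f(x^k)\|_\star=(1+o(1))\sqrt{\gamma\sigma}\,\mathbb Eh(HW)=(1+o(1))\,\varepsilon\sqrt{\gamma/\gamma^\star}.\tag{23}$$

**Step 6: Tune the Step Size.** By Lemma A.4 and (23), every admissible step size is at most $(1+o(1))\gamma^\star$. Conversely, for any fixed $\lambda\in(1/2,1)$, (23) shows that $\gamma=\lambda\gamma^\star$ is admissible, with $\gamma K_\varepsilon\le t_0+o(1)$.

For any admissible $\gamma$ and $K=K_\varepsilon$, we have $\mathbb E|x^K|\le C\varepsilon$. Since $|x^0|\ge\mu$ and steps are bounded,

$$\gamma K_\varepsilon\ge c.\tag{24}$$

This proves the claim on step sizes and $T_\varepsilon(b,\alpha)\asymp b/\gamma^\star$.

In the strongly convex case, (16) and $|\bar x(t)|\asymp(t_\star-t)_+$ improve (24) to $\gamma K_\varepsilon\ge t_\star-C\varepsilon^{1/4}$. Also $t_0=t_\star+o(1)$. Letting $\lambda\uparrow1$ gives $T_\varepsilon(b,\alpha)=(1+o(1))\,bt_\star/\gamma^\star$, which is (7). ∎

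### A.5. Optimizing Hyperparameters

**Proof of Theorem 5.2.** If $\alpha\theta\ge\varepsilon^{2-\delta/4}$, Theorem 5.1 applies with exponent $\delta/4$. Because $\Lambda_\alpha\asymp\alpha^{-1/2}$, the infimum of $\Lambda_\alpha$ may be taken over $\alpha\ge c$. All such $\alpha$ fall in this case.

Otherwise, Lemma A.4 and $\theta\ge\varepsilon^{2-\delta}$ show that every admissible step size satisfies

$$\gamma\le C\varepsilon^{3-\delta/4}/\theta\le C\varepsilon^{\delta/4}\cdot\varepsilon^2/\sqrt\theta.$$

By (24), whose proof does not use (6), the cost is then at least $c\,\varepsilon^{-\delta/4}\,b\sqrt\theta/\varepsilon^2$. So these values of $\alpha$ do not affect the infimum. ∎

**Proof of Corollary 6.1.** We first record two bounds.

Every step has norm $\gamma$, so admissibility forces $\gamma\le C\varepsilon$. With (24), this gives $T_\varepsilon(b)\ge cb/\varepsilon$ for every $b$.

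Next suppose $\sqrt\theta\le c_4\varepsilon$, with $c_4$ small. Take $\alpha=w=1$, $s=\varepsilon$ and $\gamma=\omega=c_4\varepsilon$. By (9) and Lemma A.1,

$$\mathbb E[\langle\nabla f(x^k),u(g^k)\rangle\mid\mathcal F_k]\ge h(\nabla f(x^k))-C\sqrt\theta\,(1+|x^k|)\ge c|x^k|-C\omega.$$

Lemma A.5 gives $\mathbb E|x^k|^2\le Cc_4\varepsilon^2$ for all $k\ge C/\gamma$. For small $c_4$, it follows that $T_\varepsilon(b)\le Cb/\varepsilon$.

Now fix $0<\delta'<\delta/4$. If $\theta\ge\varepsilon^{2-\delta'}$, Theorem 5.2 gives (8) up to constants. Otherwise the bracket in (8) is at most $2\varepsilon^{-\delta'/2}b/\varepsilon$. The first bound above then gives the lower estimate, and the second gives the upper estimate when $\sqrt\theta\le c_4\varepsilon$.

In the remaining case, $\sqrt\theta>c_4\varepsilon$. Put $\varepsilon'=\varepsilon^{1+\delta'}$. Then $\theta\ge(\varepsilon')^{2-\delta'}$ and $b\ge(\varepsilon')^{-1-\delta'}$, so Theorem 5.2 gives

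$$T_\varepsilon(b)\le T_{\varepsilon'}(b)\le C\varepsilon^{-2\delta'}\,b\sqrt\theta/\varepsilon^2.$$

Since $\delta'$ is arbitrarily small, (8) follows. ∎
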